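# On the size of minimal update repairs of data-graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

A data-graph that violates a constraint can often be repaired by updating the data values of some nodes. We ask how many nodes an inclusion-minimal repair of an $n$-node data-graph can change, when the constraint is a fixed positive Reg-GXPath expression evaluated at an origin. We prove that this number is either bounded or $\Omega(\log\log n)$, and that some expression attains $\log\log n+O(1)$. For flat expressions, which have no data comparisons and no nesting or intersection under a star, it is either bounded or linear, and one can decide which. For every integer $d\ge 2$ we give an expression for which it is $\Theta(\log^d n)$. Data cleaning for that expression under independent node noise takes time $2^{O(\log^d n)}$, up to a polynomial factor, and the Exponential Time Hypothesis rules out time $2^{o(\log^d n)}$. Under that hypothesis, therefore, there is no dichotomy between tractable and NP-hard constraints. Finally, we extend the known tractable fragment to expressions that multiply data along a walk in a finite group.

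## 1 Introduction

Abriola, Cifuentes, Martínez, Pardal and Pin [1] treat an observed data-graph as a noisy copy of a clean one. In their Node-Update model the noise affects only data values, and prior knowledge can be given by an expression that the clean graph satisfies at a distinguished node, the origin. They show that the existence of a repair is NP-complete for one fixed positive Reg-GXPath expression. They also show that it is decidable in polynomial time for each expression of the positive core fragment, where stars apply only to labels and their inverses.

Their algorithm works because a core expression never needs more than a constant number of updates. Their hard expression can need a linear number. This suggests a question: *what lies in between?* Write $\rho_\nu(n)$ for the largest number of nodes changed by a minimal repair, with respect to $\nu$, of a data-graph with at most $n$ nodes. Under independent noise, $\rho_\nu$ bounds the number of locally most likely values that data cleaning has to overrule.

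The language is built from regular expressions, so one might expect a pumping argument to show that $\rho_\nu$ is bounded or linear. This turns out to hold for flat expressions and to fail in general. Our results, all for a fixed expression evaluated at the origin, are these:

- For every positive Reg-GXPath expression, with nesting, intersection and data comparisons allowed, $\rho_\nu$ is bounded or $\Omega(\log\log n)$ (Theorem 4). The growth $\log\log n+O(1)$ occurs (Theorem 11).
- The growth $\Theta(\log^d n)$ occurs for every integer $d\ge1$. For $d\geq 2$ the corresponding repair and cleaning problems have quasi-polynomial algorithms that are optimal, up to a constant in the exponent, under the Exponential Time Hypothesis (Theorem 12).
- For flat expressions, $\rho_\nu$ is bounded or $\Theta(n)$, and the alternative is decidable (Theorem 15).
- The function $\rho_\nu$ stays bounded when the core fragment is extended by products in finite groups (Theorem 16). Under independent node noise, boundedness gives efficient cleaning and posterior sampling (Theorem 17).

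Section 2 reviews earlier work and Section 3 fixes notation. Section 4 proves the general gap, and Section 5 builds the slowly growing examples. Section 6 treats flat expressions, Section 7 treats the bounded case, and Section 8 lists open questions.

## 2 Related Work

Later papers on repairs under Reg-GXPath constraints study the deletion and insertion of nodes and edges [2, 3]. For relational data, Comer and Tannen [10] identify constant-sized repairs as a sufficient condition for repairing missing answers in polynomial time. Benedikt, Puppis and Riveros [7] decide whether the words of one regular language can be moved into another with boundedly many edits. Our question differs from theirs in that a walk can read a node several times (see Example 3), and in that we measure all minimal repairs. To our knowledge, the possible growth rates of $\rho_\nu$ have not been studied. Our probabilistic model is the graph version of the independent cells of Gilad, Imber and Kimelfeld [12].

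Several problems about a fixed regular path query are always in P or NP-complete. Examples are evaluation on simple paths [4] and resilience with multiplicities [8]. Theorem 12 is closer to the intermediate problems for modular circuits of Idziak, Kawałek and Krzaczkowski [14], where the cost of expressing a long conjunction also governs the complexity (see also [6]). Their upper bounds rely on a conjectured circuit lower bound, whereas ours are unconditional.

We borrow several techniques. The proof of Theorem 4 follows the plan of the crossing-sequence argument for the $\log\log n$ space gap [19], with communication protocols [16] in place of crossing sequences. Forcing a counter by describing its possible errors goes back to Meyer and Stockmeyer [18]. Lemma 14, and its application to groups, adapt the Ramsey arguments of Cai and Lipton [9] and of Barrington and Straubing [5] for branching programs.

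## 3 Definitions

Fix a finite set $\Sigma_e$ of edge labels and a countable set $\Sigma_n$ of data values. A **data-graph** is a finite directed graph with edges labelled in $\Sigma_e$, a value $D(v)\in\Sigma_n$ at each node $v$, and an origin $o$. Loops, and parallel edges with different labels, are allowed. Logarithms are in base 2.

The path and node expressions of **positive Reg-GXPath** [1, 17] are

$$\alpha,\beta ::= \epsilon \mid \ell \mid \ell^- \mid [\varphi] \mid \alpha.\beta \mid \alpha\cup\beta \mid \alpha\cap\beta \mid \alpha^*,$$

$$\varphi,\psi ::= c^= \mid c^{\neq} \mid \varphi\wedge\psi \mid \varphi\vee\psi \mid \langle\alpha\rangle \mid \langle\alpha=\beta\rangle \mid \langle\alpha\neq\beta\rangle .$$

A path expression denotes a binary relation. The label $\ell$ follows an edge, $\ell^-$ follows one backwards, and $[\varphi]$ stays at a node satisfying $\varphi$. The other operators are identity, composition, union, intersection and reflexive transitive closure. If $\alpha$ relates $u$ to $v$, we call $v$ an $\alpha$-*target* of $u$.

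The tests $c^=$ and $c^{\neq}$ compare the value of a node with the constant $c$, and $\langle\alpha\rangle$ asks for an $\alpha$-target. The **data comparisons** $\langle\alpha=\beta\rangle$ and $\langle\alpha\ne\beta\rangle$ ask for an $\alpha$-target and a $\beta$-target with equal and different values, respectively. The wildcard and the bounded repetitions of [1] are treated as abbreviations. All expressions below are positive, and each can be evaluated in polynomial time [17].

We write $G\models\nu$ when the origin satisfies $\nu$, and $\Sigma_n^\nu$ for the set of constants in $\nu$. A **homomorphism** preserves labelled edges, data values and the origin. By induction, homomorphisms preserve every expression.

**Definition 1.** Let $G$ and $H$ differ only in their data values, and let $S$ be the set of nodes where they differ. For $T\subseteq S$, let $G_T$ take the values of $H$ on $T$ and those of $G$ elsewhere. We call $H$ a **minimal repair** of $G$ for $\nu$, with *changed set* $S$ and *size* $|S|$, if

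$$G_T\models\nu\iff T=S .$$

We let $\rho_\nu(n)$ be the largest size of a minimal repair with at most $n$ nodes, or $0$ if there is none.

**Observation 2.** If $H\models\nu$, then some $G_T$ is a minimal repair of $G$. If $H$ is a minimal repair of $G$ and $S'\subseteq S$, then $H$ is a minimal repair of $G_{S\setminus S'}$ with changed set $S'$.

We consider two problems for a fixed $\nu$.

> **Problem:** Isomorphic-repair$(\nu)$
>
> **Input:** A data-graph.
>
> **Output:** Whether some assignment of values to its nodes satisfies $\nu$.

> **Problem:** Data cleaning$(\nu)$
>
> **Input:** A data-graph and, for each node $v$, a distribution $\mu_v$ on $\Sigma_n$, given as a finite list of values with rational probabilities.
>
> **Output:** An assignment $D$ that satisfies $\nu$ and maximizes $\mu(D)=\prod_v\mu_v(D(v))$, or the answer that no satisfying assignment has positive probability.

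The first problem is taken from [1]. The second is the cleaning problem of [1] when the noise acts independently on the nodes and the prior is uniform on the satisfying assignments over a finite set of values. In that case $\mu_v$ is the normalized likelihood of the observation at $v$, and the posterior is $\mu$ conditioned on $\nu$.

A **mode** is a data-graph that gives each node a most probable value. By Observation 2, if Data cleaning has a solution, then some optimal solution is a minimal repair of any given mode.

**Example 3.** Let $\nu$ ask for a walk from the origin with label in $s\,a^*m\,b^*t$ that meets one of two conditions. Either all nodes entered before the last step carry $1$, or the parts $sa^*$ and $mb^*$ enter numbers of $1$s of different parity. On a directed path, minimal repairs have size at most one. Now take

$$o\xrightarrow{s}x_1\xrightarrow{a}\cdots\xrightarrow{a}x_k\xrightarrow{m}x_k\xrightarrow{b}\cdots\xrightarrow{b}x_1\xrightarrow{t}o .$$

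Here the two parities always agree, so changing every $x_i$ from $0$ to $1$ is a minimal repair. Thus $\rho_\nu$ cannot be read off from the behaviour of $\nu$ on words.

## 4 A gap for positive expressions

**Theorem 4.** *For every node expression $\nu$ of positive Reg-GXPath, either $\rho_\nu$ is bounded or $\rho_\nu(n)=\Omega(\log\log n)$.*

We will show that if there is a minimal repair of size $k$, then there is one with $2^{2^{O(k)}}$ nodes. We first make the graph narrow and then make it short.

### 4.1 Witnesses

A *path decomposition* is a sequence of sets of nodes, called bags, such that each node occurs in a nonempty interval of bags and the ends of each edge share a bag. A **witness** of $J\models\varphi$ is a data-graph $W\models\varphi$ together with a homomorphism $W\to J$.

**Lemma 5.** *For every $\varphi$ there is a $w$ such that each $J\models\varphi$ has a witness with a path decomposition whose bags contain the origin and have at most $w$ nodes.*

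*Proof.* We use induction, together with the analogous statement for path expressions. There the witness has two terminals, possibly equal, which map to the two related nodes and lie in every bag. For node expressions the only terminal is the origin.

Atomic expressions need one node or one edge. For $[\varphi]$, $\langle\alpha\rangle$, unions and disjunctions, use the witness of a suitable argument. For conjunctions and comparisons, take disjoint witnesses of the two arguments, identify their first terminals and concatenate the decompositions. For an intersection, identify the second terminals as well.

For a composition or a star, chain the witnesses of the successive steps by identifying the second terminal of each with the first terminal of the next. Concatenate the decompositions and add the two outer terminals to all bags. The bag size grows by at most two, whatever the number of steps. In every case, identified nodes have the same image in $J$ and hence the same value. ∎

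**Lemma 6 (Folding).** *Let $H$ be a minimal repair of $G$ with changed set $S$, and let $h:W\to H$ be a witness of $H\models\nu$. Then $S$ is contained in the image of $h$. For $S'\subseteq S$, obtain $H'$ from $W$ by merging $h^{-1}(x)$ into one node $x$, for each $x\in S'$. Obtain $G'$ from $H'$ by giving these nodes their values in $G$. Then $H'$ is a minimal repair of $G'$ with changed set $S'$.*

*Proof.* If $x\in S$ had no preimage, $W$ would map to $G_{S\setminus\{x\}}$, which violates $\nu$. Since $W$ maps to $H'$, we have $H'\models\nu$. For $T\subsetneq S'$, the graph $G'_T$ maps to $G_{T\cup(S\setminus S')}$ and therefore violates $\nu$. ∎

### 4.2 Cuts

A **cut** of width $s$ is a partition of the nodes into sets $A$ and $B$, with a list of $s$ distinct nodes of $A$ called the *border*. The border starts with the origin and includes every node of $A$ adjacent to $B$.

The *left half* is the data-graph induced on $A$, with its border. The *right half* consists of $B$, its values and all edges with an end in $B$, where border nodes are named by their place in the list. Any left half can be glued to any right half of the same width.

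**Lemma 7.** *Fix $\nu$.*

1. *For every cut of width $s$ and every path subexpression $\alpha$ of $\nu$, the pairs related by $\alpha$ in $A\times B$ form a union of $\mathrm{poly}(s)$ Cartesian products. The same holds for $B\times A$.*
2. *Fix $s$ and a partition $\Sigma_n=Z\sqcup\Sigma_A\sqcup\Sigma_B$ with $Z$ finite. Suppose Alice holds a left half with values in $Z\cup\Sigma_A$ and Bob holds a right half with values in $Z\cup\Sigma_B$, both of width $s$. There is a deterministic protocol with $\mathrm{poly}(s+|Z|)$ bits whose last bit says whether the glued graph satisfies $\nu$.*

*Proof.* We process the subexpressions from the bottom up. For a node expression, each player learns which of their own nodes satisfy it. For a path expression, we write its Boolean matrix as

$$R=\begin{pmatrix}R_A& XY\\ Y'X'&R_B\end{pmatrix},$$

where both products have inner dimension $\mathrm{poly}(s)$. Alice learns $R_A,X,X'$ and Bob learns $R_B,Y,Y'$.

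For a label or its inverse the inner dimension is $s$, with one product for each border node. For $\epsilon$ and $[\varphi]$ it is zero. For a union we juxtapose the two lists of products, and for an intersection we intersect them pairwise. None of this needs communication. For composition and star,

$$(R\tilde R)_{AA}=R_A\tilde R_A+X(Y\tilde Y')\tilde X',\qquad (R\tilde R)_{AB}=(R_A\tilde X)\tilde Y+X(Y\tilde R_B),$$

$$(R^*)_{AA}=\big(R_A+X(YR_B^*Y')X'\big)^*,\qquad (R^*)_{AB}=\big((R^*)_{AA}X\big)(YR_B^*).$$

The last identity splits a walk at its last passage from $A$ to $B$. Bob only has to send the matrix $Y\tilde Y'$ or $YR_B^*Y'$, which has size $\mathrm{poly}(s)$. The other two blocks are symmetric. These factorizations exist whatever the data values are, which proves (1).

It remains to evaluate node expressions, say at $u\in A$. Constants, conjunctions and disjunctions are immediate. Alice knows the $\alpha$-targets of $u$ in $A$. She also knows which rows of $Y$, seen as subsets of $B$, make up its $\alpha$-targets in $B$. The same holds for $\beta$.

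For each row, Bob sends the set of values of $Z$ that occur in it, and whether any other value does. For each pair of an $\alpha$-row and a $\beta$-row, he says whether they contain a pair of equal values and whether they contain a pair of different values. A value outside $Z$ never occurs on both sides, so Alice can now evaluate $\langle\alpha\rangle$, $\langle\alpha=\beta\rangle$ and $\langle\alpha\neq\beta\rangle$. ∎

The two sides of a cut may share many values. The next lemma lets us separate all but a few of them.

**Lemma 8.** *Let $J\not\models\nu$, and fix a cut of $J$ of width $s$. There is a set $Z_J\supseteq\Sigma_n^\nu$ of $\mathrm{poly}(s)$ values with the following property. Let $Z\supseteq Z_J$, and let $f_A,f_B:\Sigma_n\to\Sigma_n$ be injections that fix $\Sigma_n^\nu$ pointwise and satisfy*

$$f_A(c)=f_B(c')\iff c=c'\in Z .$$

*Then the graph $J^\#$ obtained by applying $f_A$ on $A$ and $f_B$ on $B$ violates $\nu$.*

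*Proof.* Consider the products given by Lemma 7(1) for all path subexpressions. Whenever a factor of one of them is nonempty and all its nodes have the same value, put that value into $Z_J$. Add the constants of $\nu$.

We show by induction that the semantics of each subexpression in $J^\#$ is contained in its semantics in $J$. Constant tests are unaffected, and values that are equal in $J^\#$ are equal in $J$. So only $\langle\alpha\ne\beta\rangle$ needs an argument.

Suppose it holds at $u$ in $J^\#$, with targets $a$ and $b$, and fails at $u$ in $J$. By induction $a$ and $b$ are also targets in $J$, so there they have the same value $c$. Hence they lie on opposite sides and $c\notin Z$. One of them, say $b$, lies on the side opposite to $u$. Then $(u,b)$ belongs to one of the products $U\times U'$ for $\beta$. Every node of $U'$ is a $\beta$-target of $u$, so its value equals that of $a$. Thus $c\in Z_J$, a contradiction. ∎

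### 4.3 Shortening a repair

*Proof of Theorem 4.* Renaming values could destroy equalities that the repair needs, so we record these as edges. Add a fresh label $\mathsf{eq}$, and obtain $\nu^\flat$ from $\nu$ by recursively replacing each $\langle\alpha=\beta\rangle$ with $\langle(\alpha.\mathsf{eq})\cap\beta\rangle$. Call a data-graph *sound* if every $\mathsf{eq}$-edge joins equal values. On sound graphs, $\nu^\flat$ implies $\nu$.

Let $w$ be the constant of Lemma 5 for $\nu^\flat$. A *$k$-instance* is a pair $(G,H)$, differing in the values of a set $S$ of $k$ nodes, such that:

1. $G_T\not\models\nu$ for every $T\subsetneq S$;
2. $H$ is sound and $H\models\nu^\flat$;
3. there is a path decomposition whose bags contain $S\cup\{o\}$ and have at most $k+w$ nodes.

Deleting the $\mathsf{eq}$-edges of a $k$-instance leaves a minimal repair of size $k$.

Suppose $\rho_\nu$ is unbounded, and fix $k\ge1$. By Observation 2 there is a minimal repair of size exactly $k$. Join every ordered pair of nodes that have equal values in the repair by an $\mathsf{eq}$-edge, so that $\nu^\flat$ holds. Take the witness of Lemma 5 for $\nu^\flat$. It is sound, so it also witnesses $\nu$. Fold it along the whole changed set, and add that set to every bag. The result is a $k$-instance.

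Now choose a $k$-instance $(G,H)$ with the least number $n$ of nodes, and let $\Delta_1,\Delta_2,\dots$ be its bags. The $i$-th cut has left side $A_i=\Delta_1\cup\dots\cup\Delta_i$ and border $\Delta_i$. We list $S\cup\{o\}$ first in each border, in an order that does not depend on $i$. There are at least $n/(k+w)$ distinct sets $A_i$.

For the $i$-th cut, let $Z_i$ consist of the values of $H$ on the border and of the sets $Z_{G_T}$ of Lemma 8, for $T\subsetneq S$. Then $|Z_i|\le z$ for some $z=2^k\,\mathrm{poly}(k)$.

If $\Sigma_n$ is infinite, fix one partition $\Sigma_n=Z^*\sqcup\Sigma_A\sqcup\Sigma_B$ with $\Sigma_n^\nu\subseteq Z^*$, $|Z^*|=z$, and $\Sigma_A,\Sigma_B$ infinite. For each $i$, choose injections as in Lemma 8 that send $Z_i$ into $Z^*$ and send the other values into $\Sigma_A$ and $\Sigma_B$, respectively. Apply them to both $G$ and $H$, obtaining $(G^i,H^i)$. If $\Sigma_n$ is finite, take $Z^*=\Sigma_n$ and rename nothing.

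Each $(G^i,H^i)$ is again a $k$-instance. Condition 1 follows from Lemma 8. Soundness is preserved because an edge across the cut ends in the border, whose values are in $Z_i$. The expression $\nu^\flat$ still holds because it has no equality comparisons and different values stay different.

The *signature* of $i$ consists of:

- the list of values of $H^i$ on the border;
- the transcript of the protocol for $\nu^\flat$ on $H^i$;
- the transcripts of the protocol for $\nu$ on $G^i_T$, for all $T\subsetneq S$.

A signature has $2^{O(k)}$ bits.

Suppose $i<j$ have the same signature and $A_i\ne A_j$. Glue the left halves of $G^i$ and $H^i$ at cut $i$ to the right half of $H^j$ at cut $j$, which contains no node of $S$. If a deterministic protocol has the same transcript on two inputs, it also has that transcript on Alice's part of the first combined with Bob's part of the second. Hence the glued pair satisfies condition 1, and its second graph satisfies $\nu^\flat$. That graph is sound because the border values agree. The bags $\Delta_1,\dots,\Delta_i,\Delta_{j+1},\dots$, with the two borders identified, give condition 3.

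This is a $k$-instance with fewer nodes, which is impossible. Therefore $n\le(k+w)2^{2^{O(k)}}$. So there is a constant $C$ with $\rho_\nu(2^{2^{Ck}})\ge k$ for all $k\geq1$. Since $\rho_\nu$ is nondecreasing, the theorem follows. ∎

## 5 Expressions with slowly growing repairs

We want expressions that admit a large minimal repair only on a very large graph. A positive expression cannot reject a graph for having unwanted edges. Instead, we add a disjunct under which a malformed graph can be repaired by a single update. None of the expressions in this section uses intersection or data comparisons.

### 5.1 Tables

Assume $0,1\in\Sigma_n$. The *bit* of a node is $1$ if its value is $1$, and $0$ otherwise. Our expressions will depend only on bits, so a minimal repair flips the bit of each node it changes.

Fix $d\ge1$, a finite set $\Lambda$, and a family $\mathcal P$ of pairs of subsets of $\Lambda$ that contains $(\Lambda,\Lambda)$. Let $\Sigma_e=\Lambda\cup\{\#_1,\dots,\#_d,\mathsf{val}\}$.

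A **trace** is a forward walk that avoids $\mathsf{val}$-edges, together with a choice of references. Its $\Lambda$-steps are called *cells*, and the *reference* of a cell is a $\mathsf{val}$-successor of the node that the cell enters. The bit of a cell is the bit of its reference. The *reading* of a trace is its label word with each cell annotated by its bit.

For a regular language $K$ of readings, obtain $\alpha_K$ from a regular expression for $K$ by substituting

$$(\lambda,1)\mapsto\lambda.[\langle\mathsf{val}.[1^=]\rangle],\qquad(\lambda,0)\mapsto\lambda.[\langle\mathsf{val}.[1^{\neq}]\rangle].$$

Then $\langle\alpha_K\rangle$ holds at $u$ exactly when some trace from $u$ has its reading in $K$. If $K$ has an automaton with $\kappa$ states, a shortest such trace has at most $\kappa n$ steps.

A **table** is a trace from the origin that ends with $\#_d$. For $1\le j\le d$, cutting it after every $\#_i$ with $i\ge j$ gives its *$j$-blocks*. The $d$-blocks are called *rows*, and single cells are the $0$-blocks.

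A *$j$-tail* of a node $x$ is a trace that starts at a $\mathsf{val}$-predecessor of $x$ and ends with its first separator of index at least $j$. If a cell of a table has reference $x$, the rest of its $j$-block is a $j$-tail of $x$. The *parity* of a collection of cells is the sum of their bits modulo 2.

Let $\gamma$ state that one of the following holds.

- **(a)** For some $j$, some node reachable from the origin has two $j$-tails of different parities.
- **(b)** For some $(P,Q)\in\mathcal P$, some table has two consecutive rows such that the $P$-cells of the first and the $Q$-cells of the second have different parities.

Condition (b) has the form $\langle\alpha_K\rangle$. Let $E_j$ and $O_j$ be the regular languages of readings of even and odd $j$-tails. Then (a) is the disjunction over $j$ of

$$\big\langle\ \_^*.\big[\langle\mathsf{val}^-.\alpha_{E_j}\rangle\wedge\langle\mathsf{val}^-.\alpha_{O_j}\rangle\big]\big\rangle ,$$

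where $\_$ is the union of all labels. When $G\not\models\gamma$, call a node **quiet** if $\gamma$ still fails after its bit alone is flipped.

**Lemma 9.** *Let $G\not\models\gamma$ and let $F$ be a set of quiet nodes. Then $\gamma$ still fails after flipping any subset of $F$. Moreover, for each table there are distinct nodes $x_1,\dots,x_k\in F$, with $k\geq0$, such that:*

1. *in every row, the sequence of references that lie in $F$ is exactly $x_1,\dots,x_k$;*
2. *whether the cells of $x_a$ and $x_b$ share a $j$-block does not depend on the row;*
3. *for $(P,Q)\in\mathcal P$, the cell of $x_a$ in a row is a $P$-cell if and only if its cell in the next row is a $Q$-cell;*
4. *if $k\ge1$, then for every $d$-tail of $x_1$, the nodes of $F$ that it references an odd number of times are exactly $x_2,\dots,x_k$.*

*Proof.* Each choice of traces in (a) or (b) defines a linear form over $\mathbb F_2$ in the bits of the nodes, and $\gamma$ holds exactly when one of these forms equals $1$. All the forms vanish in $G$, and each has coefficient zero at every quiet node. This proves the first assertion.

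By (a), all $j$-tails of a reachable node $x$ reference the same set $N_j(x)\subseteq F$ an odd number of times. Suppose a row referenced some $x\in F$ twice. The $d$-tails after two successive such cells would differ by exactly one reference to $x$, which is impossible. So in every row that references $x$, the set $N_j(x)$ consists of the nodes of $F$ that follow $x$ in its $j$-block.

By (b), the $P$-cells of a row and the $Q$-cells of the next reference the same nodes of $F$. Taking $(P,Q)=(\Lambda,\Lambda)$, all rows reference the same nodes of $F$. The sets $N_d$ determine their order, and the sets $N_j$ determine their blocks. All four claims follow. ∎

For lower bounds we use **plain graphs**. A plain graph has a directed path from the origin that spells a sequence of rows, each with $k$ cells and with separators in the same places. It has $k$ further nodes $x_1,\dots,x_k$, and the node entered by the $a$-th cell of each row has a $\mathsf{val}$-edge to $x_a$. We also require property 3 of Lemma 9. All the linear forms above are then identically zero, so $\gamma$ fails under every assignment. The tables of a plain graph are the prefixes of its path that end a row.

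We also need counters that survive the deletion of digits. A *digit* is a pair $\binom{a}{b}$ with *in-bit* $a$ and *out-bit* $b$. The language

$$\mathsf{Inc}=\Big(\tbinom00+\tbinom11\Big)^*\tbinom01\tbinom10^*$$

describes adding one to a binary number, most significant bit first.

**Lemma 10.** *Let $u_1,\dots,u_t$ be words of length $b$, each a subsequence of a word of $\mathsf{Inc}$. Suppose that the out-bits of each word are the in-bits of the next, that $u_1$ has all in-bits $0$, and that $u_t$ has all out-bits $1$. Then $t\ge2^b-1$.*

*Proof.* A subsequence that keeps $\binom01$ is in $\mathsf{Inc}$. Any other subsequence does not increase the number represented. So each word adds at most one. ∎

### 5.2 The gap is tight

**Theorem 11.** *There is a node expression $\nu$, without intersection or data comparisons, such that $\rho_\nu(n)=\log\log n+O(1)$.*

*Proof.* Take $d=1$ and $\mathcal P=\{(\Lambda,\Lambda)\}$. A label in $\Lambda$ consists of an address bit, a digit and a flag. Call a table *well formed* if:

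- every row has a cell, the digit and flag are constant on each row, and the last row is flagged;
- on each *page*, obtained by cutting after the flagged rows, the digits of the rows spell a word of $\mathsf{Inc}$;
- the first page has all in-bits $0$ and the last page has all out-bits $1$.

A row is *low*, *exact* or *high* according as its word of address bits is lexicographically smaller than, equal to or larger than its word of cell bits. The reading of a well-formed table is *correct* if:

1. every page consists of low rows, then exactly one exact row, then high rows;
2. the out-bit of the exact row of each page is the in-bit of the exact row of the next;
3. some cell has bit $0$.

All these conditions are regular. Let $K$ consist of the well-formed readings that are **not** correct, and put $\nu=\gamma\vee\langle\alpha_K\rangle$.

*Upper bound.* Let $H$ be a minimal repair of $G$ with changed set $S$ of size $k\ge2$. By minimality, $G\not\models\gamma$ and every node of $S$ is quiet. Lemma 9 gives $H\not\models\gamma$. So $H$ has a table of at most $\kappa n$ steps whose reading is in $K$. By minimality, this table references every node of $S$, and its reading is correct in every $G_T$ with $T\subsetneq S$. By Lemma 9, all its rows list $S$ in the same order $x_1,\dots,x_k$.

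Let $w_T$ be the word of bits of $x_1,\dots,x_k$ in $G_T$. If $w_T<w_{T'}$, then the word of cell bits of every row is smaller in $G_T$ than in $G_{T'}$, because the other cells do not change. A row that is exact for $T$ is therefore low for $T'$.

It follows that the $2^k-1$ proper subsets of $S$ select distinct exact rows, in the same order on every page. By condition 2, the digits of these rows satisfy Lemma 10 with $b=2^k-1$. Counting pages gives $\kappa n\ge2^{2^k-1}-1$, so $k\le\log\log n+O(1)$.

*Lower bound.* Take a plain graph with $k$ cells per row and pages numbered $t=0,\dots,2^{2^k}-2$. Page $t$ has $2^k$ rows. Their addresses are all $k$-bit words in increasing order, and their digits spell the increment from $t$ to $t+1$.

Only the whole path is well formed. Its reading satisfies conditions 1 and 2 under every assignment, so $\nu$ holds exactly when every $x_a$ has bit $1$. Changing all $x_a$ from $0$ to $1$ is a minimal repair of size $k$, and the graph has $O(k2^k2^{2^k})$ nodes. ∎

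### 5.3 Constraints of intermediate complexity

The Exponential Time Hypothesis (ETH) [13] implies that 3-SAT on $N$ variables cannot be solved in time $2^{o(N)}$.

**Theorem 12.** *For every integer $d\ge1$ there is a node expression $\nu_d$, without intersection or data comparisons, such that:*

1. *$\rho_{\nu_d}(n)=\Theta(\log^dn)$;*
2. *Data cleaning$(\nu_d)$ and Isomorphic-repair$(\nu_d)$ can be solved in time $2^{O(\log^dn)}$ times a polynomial in the input length;*
3. *if $d\ge2$ and ETH holds, neither problem can be solved in time $2^{o(\log^dn)}$ times a polynomial, and neither is NP-hard.*

*Proof.* A label in $\Lambda$ now consists of $d$ digits and a sign in $\{+,-,\circ\}$. Besides $(\Lambda,\Lambda)$, the family $\mathcal P$ contains a pair $(P_j,Q_j)$ for each $j$. Here $P_j$ is the set of labels whose $j$-th out-bit is $1$, and $Q_j$ is the set of labels whose $j$-th in-bit is $1$.

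Call a table *well formed* if every block has a cell and, for each $j=1,\dots,d$:

- the $j$-th digit is constant on each $(j-1)$-block;
- in each $j$-block these digits, one for each $(j-1)$-block, spell a word of $\mathsf{Inc}$;
- all $j$-th in-bits of the first row are $0$, and all $j$-th out-bits of the last row are $1$.

Let $K$ consist of the well-formed readings in which every row has a cell with sign $+$ and bit $1$, or a cell with sign $-$ and bit $0$. Put $\nu_d=\gamma\vee\langle\alpha_K\rangle$.

*Upper bound on the size.* Let $H$ be a minimal repair of $G$ with changed set $S$ of size at least two. Let $F$ be the set of all quiet nodes of $G$. As before, $S\subseteq F$, and $H$ has a table of at most $\kappa n$ steps whose reading is in $K$ and which references all of $S$. Let $x_1,\dots,x_k$ be the sequence given by Lemma 9 for this table.

The $j$-blocks partition these nodes into *$j$-classes*, independently of the row. Suppose a $j$-class consists of $b$ classes of level $j-1$. Their $j$-th digits, taken row by row, satisfy Lemma 10 by property 3 of Lemma 9. So $b\le\log(\kappa n+1)$. There is one $d$-class and the $0$-classes are singletons. Hence

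$$|S|\le k\le\log^d(\kappa n+1).$$

*Algorithm.* Let $G$ be a mode, and return it if it satisfies $\nu_d$. Otherwise it suffices to examine the minimal repairs of $G$ in which each changed node takes its most probable value of the opposite bit.

First try all single flips, which also determines $F$. Next, for each $x\in F$ that has a $d$-tail, find a shortest one. Let $S_x$ consist of $x$ and the nodes of $F$ that this tail references an odd number of times. If $|S_x|\le\log^d(\kappa n+1)$, try flipping each subset of $S_x$. Return the most probable satisfying assignment found, if one has positive probability.

By property 4 of Lemma 9, the set $\{x_1,\dots,x_k\}$ above equals $S_{x_1}$. So no relevant minimal repair is missed. Isomorphic-repair reduces to the case in which every $\mu_v$ is uniform on $\{0,1\}$. This proves (2).

*Lower bounds.* Take a 3-CNF formula with $N$ variables and $M\ge1$ distinct, non-tautological clauses. Let $m$ be least with $m^d\ge N$ and $2^m-1\ge M$. Since $M=O(N^3)$, we have $m=O(N^{1/d})$.

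Build a plain graph with rows $t=0,\dots,2^m-2$ and with the cells of each row indexed by $(i_1,\dots,i_d)\in\{1,\dots,m\}^d$. Order the cells lexicographically with $i_d$ most significant. A $j$-block is obtained by fixing $i_{j+1},\dots,i_d$. In row $t$, the $j$-th digit of a cell is the $i_j$-th digit of the $m$-bit increment from $t$ to $t+1$. Identify the variables with $N$ of the nodes $x_a$. Let the signs of each row describe one clause, using every clause at least once.

Only the whole path is well formed. So an assignment satisfies $\nu_d$ exactly when its bits satisfy the formula. The graph has $n=2^{O(m)}$ nodes.

The conjunction of $N$ positive unit clauses now gives a minimal repair of size $N$ on $2^{O(N^{1/d})}$ nodes, which completes (1). For $d\ge2$ the construction takes time $2^{o(N)}$. An algorithm with the running time in (3) would then solve 3-SAT in time $2^{o(N)}$. NP-hardness, together with (2), would solve 3-SAT in quasi-polynomial time. Both contradict ETH. ∎

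## 6 Flat expressions

In Section 5, nesting let one walk consult the same node arbitrarily often. We now remove that possibility. An expression is **flat** if it has no data comparisons and its starred subexpressions are regular expressions over $\epsilon$, labels, inverse labels and the tests $[c^=]$ and $[c^{\neq}]$. Nesting and intersection remain available outside stars.

**Lemma 13.** *For flat $\nu$ one can compute $q$ and $r$ such that every $H\models\nu$ has a witness formed from at most $q$ disjoint paths by identifying end nodes, in which each node of $H$ has at most $r$ preimages. The paths may have length zero, and their edges may point either way.*

*Proof.* Follow the construction of Lemma 5, treating each maximal starred subexpression as an atom. A shortest accepting run of its automaton in $H$, between the required nodes, never repeats a pair of a node and a state. Unravel this run into a path. Outside stars, the construction uses each occurrence of a subexpression at most once. ∎

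Call the end nodes of these paths *joints*. Given a minimal repair with changed set $S$, discard from $S$ the at most $2q$ images of joints. List the inner nodes of the paths, one path after another, and record those images that lie in the rest of $S$. We call the result the **visit word**. By Lemma 6 it contains at least $|S|-2q$ distinct symbols, and each occurs at most $r$ times.

A **sweep** over $x_1,\dots,x_k$ is a word $x_1^a\cdots x_k^a$ or $x_k^a\cdots x_1^a$ with $a\ge1$.

**Lemma 14.** *There is a computable $N(r,c,k)$ with the following property. Suppose a word has at least $N(r,c,k)$ distinct symbols, each occurring at most $r$ times, and its positions are coloured with $c$ colours. Then there are symbols $x_1,\dots,x_k$ such that erasing all others leaves a concatenation of sweeps. Within each sweep, the $k$ factors $x_i^a$ carry the same sequence of colours.*

The proof is an application of Ramsey's theorem and appears in the Appendix.

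**Theorem 15.** *For every flat node expression $\nu$, either $\rho_\nu$ is bounded or $\rho_\nu(n)=\Theta(n)$. Given $\nu$, one can decide which case holds and, in the first case, compute a bound.*

*Proof.* Suppose there is a minimal repair of size at least $N(r,1,k)+2q$. Apply Lemma 14 to its visit word, and fold the witness along $\{x_1,\dots,x_k\}$. By Lemma 6 this gives a minimal repair of size $k$.

We claim that it has a path decomposition with bags of size at most $w=2q+6$. Remove the joints, $x_1$ and $x_k$. What remains consists of $x_2,\dots,x_{k-1}$ and disjoint pieces of the paths, attached only at their ends. If a piece or an edge joins $x_a$ to $x_b$, then these are consecutive letters of one sweep, so $|a-b|\le1$. Keep $x_a$ and $x_{a+1}$ in the bag, for increasing $a$, and run through each piece two nodes at a time. This uses bags of size at most four. Adding the removed nodes to every bag proves the claim.

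Since $\nu$ has no comparisons, we may replace all values outside $\Sigma_n^\nu$ by a single one. This preserves the truth of $\nu$ in every $G_T$, and hence also the changed set of a minimal repair.

A pair $(G,H)$ with bags of size at most $w$ can now be written as a word over a finite set of instructions for $w$ registers. One kind of instruction creates a node in a register, and states its two values and whether it is the origin. The other kind adds a labelled edge between the nodes currently held in two registers. Nodes correspond to creating positions, and the edges are first-order definable in the word.

The expression $\nu$ can be written in monadic second-order logic. So can the statement that $H$ is a minimal repair of $G$, by quantifying over $T$. By the Büchi–Elgot–Trakhtenbrot theorem (see [11]), we can compute a finite automaton for the words that encode minimal repairs. Remove its useless states, and let $M$ states remain.

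Suppose some cycle contains an instruction that creates a node with two different values. Repeating the cycle $t$ times gives a minimal repair of size at least $t$ with $O(t)$ nodes, so $\rho_\nu(n)=\Theta(n)$. If there is no such cycle, every accepted word has at most $M$ such instructions. The first part of the proof then gives $\rho_\nu<N(r,1,M+1)+2q$. ∎

## 7 Data cleaning and query answering with bounded repairs

Bounded repairs are compatible with data tests under a star. A **group expression** is specified by a regular language $K$ over labels and inverse labels, a finite group $\Gamma$, a subset $\Phi\subseteq\Gamma$, and an element $g(e,c)\in\Gamma$ for each step label $e$ and value $c$. We require that $g$ not distinguish between values outside some finite set.

The expression relates $u$ to $v$ if some walk $u=v_0,\dots,v_t=v$ with steps $e_1\cdots e_t\in K$ satisfies

$$g(e_1,D(v_1))\cdots g(e_t,D(v_t))\in\Phi .$$

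By Kleene's theorem, this is definable by a positive path expression. It can require, for instance, that a route enter nodes with a given value an even number of times. Taking $\Gamma$ trivial gives $\ell^*$ and $(\ell^-)^*$, so the next theorem covers the positive core fragment.

**Theorem 16.** *If every star of $\nu$ lies inside a group expression, then $\rho_\nu$ is bounded. Data comparisons are allowed outside the group expressions.*

*Proof.* Let $H$ be a minimal repair of $G$. Construct a witness as in Lemma 13, with the group expressions as atoms. Their automata track a state for $K$ and an element of the group. All other tests and comparisons read only joints. By passing to a direct product, we may assume that a single group $\Gamma$ is used.

For an inner node $p$ of a path, let $h_p$ and $g_p$ be its factors under the values of $H$ and of $G$. Let $\pi_p$ be the product, under $H$, of the factors before $p$ on its path. Put

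$$\tau_p=\pi_p\,g_ph_p^{-1}\,\pi_p^{-1}.$$

Restoring the values of $G$ at positions $p_1<\dots<p_m$ of a path multiplies its product on the left by $\tau_{p_1}\cdots\tau_{p_m}$.

Colour each position of the visit word by its path and by $\tau_p$, and put $k=2|\Gamma|$. If the repair has size at least $N(r,q|\Gamma|,k)+2q$, Lemma 14 gives nodes $x_1,\dots,x_k$. The $k\geq2$ factors of a sweep have equal colours, so each sweep lies on one path. It contributes the $k$-th power of a group element, which is the identity.

Restoring $x_1,\dots,x_k$ therefore changes no product and no joint. So $\nu$ still holds, contrary to minimality. ∎

**Theorem 17.** *Suppose $\rho_\nu$ is bounded. Then Data cleaning$(\nu)$ can be solved in polynomial time. On the same inputs, the posterior $\mu(\cdot\mid\nu)$ can be sampled exactly in expected polynomial time whenever $\mu(\nu)>0$, and $\mu(\nu)$ has a fully polynomial randomized approximation scheme.*

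*Proof.* Let $\rho_\nu\le k$. Let $M$ be the number of assignments of listed values to at most $k$ nodes, which is polynomial in the input length. Enumerate the minimal repairs $H_1,\dots,H_m$ of a mode that have positive probability. Then $m\le M$. If $m=0$, then $\mu(\nu)=0$. Otherwise the most probable $H_i$ solves Data cleaning.

Let $C_i$ be the event of agreeing with $H_i$ on its changed set. By Observation 2, these events cover all satisfying assignments of positive probability.

Take $D\in C_i$ with $\mu(D)>0$. Since $H_i\models\nu$, some minimal repair of $D$ moves at most $k$ nodes to their values in $H_i$. These nodes lie outside the changed set of $H_i$, so they move to most probable values. This defines a map from $C_i$ to its satisfying part that never decreases probability and is at most $M$-to-one. Hence $\mu(\nu\mid C_i)\ge1/M$.

We now use the sampling scheme of Karp and Luby [15]. Choose $i$ with probability proportional to $\mu(C_i)$, and draw $D$ from $\mu(\cdot\mid C_i)$. Accept if $D$ satisfies $\nu$ and belongs to no earlier $C_j$. An accepted sample has the posterior distribution. The acceptance probability is

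$$\frac{\mu(\nu)}{\sum_i\mu(C_i)}\ge\frac1{M^2},$$

and the denominator can be computed exactly. Repeated trials give both the sampler and the approximation scheme. ∎

In this setting, sampling also estimates the posterior probability of any polynomial-time query within an additive error $\varepsilon$, with high probability, in expected time polynomial in the input length and $1/\varepsilon$.

## 8 Conclusions and future work

For positive Reg-GXPath at an origin, the slowest unbounded growth of minimal repairs is of order $\log\log n$. Flat expressions allow only bounded and linear growth. Nesting under a star produces every integer power of the logarithm and, under ETH, infinitely many different complexities for data cleaning.

Three questions remain open. We do not know whether boundedness is decidable beyond flat expressions. We have not described all growth rates that occur above $\log\log n$. Finally, large repairs need not be hard to find, so Theorem 15 does not classify the complexity of data cleaning for flat expressions.

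## 9 Appendix

*Proof of Lemma 14.* We may assume $k>r$, since surplus symbols can be erased at the end. By the pigeonhole principle, keep many symbols that have the same number $b\le r$ of occurrences and the same sequence of colours. Write $p_1(x)<\dots<p_b(x)$ for the positions of $x$.

Order the symbols arbitrarily, and colour each pair $x\prec y$ by the relative order of its $2b$ positions. Ramsey's theorem gives a homogeneous set $x_1\prec\dots\prec x_k$. On this set each $p_i$ is increasing or decreasing, and we call this its *direction*.

Say that $i<b$ is *linked* if $p_{i+1}(x)<p_i(y)$ for some $x,y$ in the set. Then

$$p_i(x)<p_{i+1}(x)<p_i(y)<p_{i+1}(y),$$

so $p_i$ and $p_{i+1}$ have the same direction. By homogeneity, $p_{i+1}(x)<p_i(y)$ whenever $x$ precedes $y$ in that direction.

Split $\{1,\dots,b\}$ into maximal intervals $[i,j]$ in which $i,\dots,j-1$ are all linked. If $j>i$, choose symbols $y_0,\dots,y_{j-i}$ in the common direction. Then

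$$p_j(y_0)<p_{j-1}(y_1)<\dots<p_i(y_{j-i}).$$

By homogeneity, $p_j(x)<p_i(y)$ whenever $x$ precedes $y$ in that direction. This also holds trivially when $j=i$.

Thus the occurrences numbered $i,\dots,j$ form a sweep with exponent $j-i+1$, and its factors have equal colour sequences. If $j<b$, then $j$ is not linked, so this sweep ends before the next one begins. ∎
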